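# Mixed-integer Lagrangian methods: criticality at every radius and a sharp threshold for affordability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguarded augmented Lagrangian method is developed for nonconvex mixed-integer nonlinear programming. Its accumulation points are optimal on every partially localized ball, against all integer assignments, up to a perturbation of the data of the size of the linearization error. No constraint qualification, bound on the penalty parameter, or bound on the integer variables is required. This strengthens De Marchi's convergence theorem, whose certificate refers to radii that may vanish. The size of the constraint perturbation is shown to be sharp. On a ball of radius Δ and for an L-Lipschitz constraint Jacobian, a perturbation KLΔ² can be certified with a dimension-free number of evaluations if K ≥ 1, whereas every K < 1 requires exponentially many.

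**Keywords** Mixed-integer nonlinear programming, Augmented Lagrangian methods, Local optimality, Oracle complexity.

**AMS MSC** 65K05, 90C11, 90C30, 90C60.

## 1 Introduction

Local methods for mixed-integer nonlinear programming (MINLP) give up global optimality in exchange for moderate cost, so their merit depends on what can be proved about their limit points. De Marchi [7] proposed a demanding benchmark, *partial localization* (PL): a point is compared with all feasible points whose real components are nearby, whatever their integer components. In [6] he extended it to nonlinear constraints and proved that feasible accumulation points of a safeguarded augmented Lagrangian (AL) method are asymptotically KKT-critical [6, Theorem 3.3]. That certificate involves trust regions that may shrink to a point, and it need not say anything about a neighborhood of the limit. We obtain a certificate for all radii at once, and we determine how accurate an affordable certificate can be.

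The closest results we know concern disjunctive constraints. Jia, Kanzow, Mehlitz and Wachsmuth [11] obtain M-stationary limit points under asymptotic regularity. For complementarity and cardinality constraints, Birgin and Martínez [2] reach B-stationarity if the penalties stay bounded or, with constraint-preserving swaps, under a linear independence condition at the limit. For their method, a Mangasarian–Fromovitz condition does not suffice. Nurkanović and Leyffer [15] solve combinatorial linearized subproblems and assume such a condition at every feasible point. For MINLP, Cristofari, Di Pillo, Liuzzi and Lucidi [5] combine an AL function with searches along primitive integer directions.

Several of our tools are classical. Tightening a model to preserve feasibility goes back at least to Marks and Wright [13]. Lee, Turitsyn and Slotine [12] certify nonlinear equations through a convex restriction and a fixed point theorem. Copying the real variables for each vertex of a perturbation set is a device of flexibility analysis [10], and one multiplier per integer assignment appears in generalized Benders decomposition [8]. The AL updates are those of [1, 6], and restarts from a feasible point are used in [9]. Our lower bound hides a direction, in the manner of Nemirovski and Yudin [14].

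We consider the problem

$$
\text{minimize } f(x)\quad\text{over } x=(u,z)\in\mathcal X\quad\text{subject to } c(x)\in\mathcal C. \tag{P}
$$

Here $\mathcal X\neq\emptyset$ is the intersection of a polyhedron with $\mathbb R^n\times\mathbb Z^p$, and $\mathcal C\subseteq\mathbb R^m$ is nonempty, closed and convex. Fixing $z$ gives the *slice* $\mathcal X_z:=\{u\mid(u,z)\in\mathcal X\}$ and the functions $f_z:=f(\cdot,z)$, $c_z:=c(\cdot,z)$.

**Assumption 1.1.** For each $z\in\mathbb Z^p$, the functions $f_z$ and $c_z$ are continuously differentiable on $\mathbb R^n$.

This assumption stands throughout. Unlike [6, Assumption 1.1], it requires neither feasibility, nor derivatives in $z$, nor bounded integer variables.

### 1.1 Motivation, Outline and Contribution

The guarantee is easiest to read for constraints $c(x)\le0$, when $\nabla f_z$ and the gradients of the components of $c_z$ have Lipschitz constants $L_f$ and $L_c$. Every accumulation point $x^\star=(u^\star,z^\star)$ of our method then satisfies, for **all** $(w,z)\in\mathcal X$,

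$$
\max_i c_i(w,z)<-L_c\|w-u^\star\|_{\rm PL}^2
\quad\Longrightarrow\quad
x^\star\text{ is feasible and } f(w,z)\ge f(x^\star)-L_f\|w-u^\star\|_{\rm PL}^2 .
$$

The method does not need to know these constants. Our contributions are the following.

- We introduce a criticality concept that extends this property to general $\mathcal C$ and to merely $C^1$ data. It is necessary for local optimality, and it yields KKT conditions on every regular slice that ties with the point (Section 2).
- We prove that all accumulation points of an AL method are critical at every radius (Theorem 3.4). Integer variables may be unbounded, which addresses the question left open in [6, Section 5].
- We show that $L_c\Delta^2$ is exactly the perturbation size at which evaluation complexity changes from dimension-free to exponential, for every $\mathcal C\ne\mathbb R^m$ (Theorems 4.1 and 4.2).

### 1.2 Notation and Preliminaries

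The norm $\|\cdot\|$, the projection $\operatorname{proj}$ and the distance $\operatorname{dist}$ are Euclidean, and $\mathcal N$ denotes the normal cone. The support function of $\mathcal C$ is $\delta^*_{\mathcal C}$, with domain $\mathcal Y$. We set $\bar f(x):=f(x)$ if $c(x)\in\mathcal C$ and $\bar f(x):=\infty$ otherwise.

Fix any norm $\|\cdot\|_{\rm PL}$ on $\mathbb R^n$, with closed balls $\mathbb B(u,\Delta)$. Put

$$
\mathcal X_z(u,\Delta):=\mathcal X_z\cap\mathbb B(u,\Delta),\qquad Z_R:=\{z\in\mathbb Z^p\mid \|z\|_\infty\le R,\ \mathcal X_z\neq\emptyset\}.
$$

As in [6], a feasible $x=(u,\bar z)$ is a *local minimizer* with radius $\delta>0$ if $f(x)\le f(w,z)$ for all feasible $(w,z)$ with $w\in\mathbb B(u,\delta)$.

Constraint perturbations are measured in a norm $|\cdot|$ on $\mathbb R^m$, with dual norm $|\cdot|_*$. We fix a set $E$ of $\nu<\infty$ vectors in its unit ball such that

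$$
\max_{e\in E}\langle y,e\rangle=|y|_*\qquad\text{for all } y\in\mathcal Y. \tag{1}
$$

For any $\mathcal C$ one can take the $\ell_1$ norm and the $\nu=2m$ signed unit vectors. For $\mathcal C=\mathbb R^m_-$ one can take the $\ell_\infty$ norm and $E=\{(1,\dots,1)\}$, so that $\nu=1$.

The linearization of a map $g$ at $u$ is $g^u(w):=g(u)+\mathrm Jg(u)(w-u)$. We define the errors

$$
\begin{aligned}
\omega_f(u,\Delta,R)&:=\max\ 2|f_z(w)-f_z^u(w)|,\\
\omega_c(u,\Delta,R)&:=\max\ \max\{2|c_z(w)-c_z^u(w)|,\ \tfrac23|c_z^w(w')-c_z^u(w')|\},
\end{aligned}
$$

where the outer maxima run over $z\in Z_R$ and $w,w'\in\mathbb B(u,\Delta)$, and are zero if $Z_R=\emptyset$. Arguments are omitted when clear. Since $Z_R$ is finite, both errors are continuous in $(u,\Delta)$ and are $o(\Delta)$ as $\Delta\to0$.

If $\nabla f_z$ and $\mathrm Jc_z$, $z\in Z_R$, have Lipschitz constants $L_f$ and $L_c$ in the norms induced by $\|\cdot\|_{\rm PL}$ and $|\cdot|$, then

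$$
\omega_f\le L_f\Delta^2,\qquad \omega_c\le L_c\Delta^2. \tag{2}
$$

This follows from Taylor's estimate and the identity $c_z^w(w')-c_z^u(w')=c_z^w(u)-c_z(u)+[\mathrm Jc_z(w)-\mathrm Jc_z(u)](w'-u)$.

## 2 Optimality Concepts

### 2.1 Certificates with Vanishing Radii

The criticality measure of [6] for a smooth function $\varphi$ at $x=(u,z)\in\mathcal X$ is

$$
\Psi_\varphi(x,\Delta):=\max\{\langle\nabla\varphi(x),x-x'\rangle\mid x'=(u',z')\in\mathcal X,\ u'\in\mathbb B(u,\Delta)\}.
$$

The point $x$ is called $\varepsilon$-critical there if $\Psi_\varphi(x,\Delta)\le\varepsilon$ for some $\Delta>0$. It is called AKKT-critical if there are $x^k\to x$, $s^k\in\mathcal C$, $y^k\in\mathcal N_{\mathcal C}(s^k)$ and $\Delta_k>0$ with $c(x^k)-s^k\to0$ and $\Psi_{f+\langle y^k,c\rangle}(x^k,\Delta_k)\to0$. The method of [6] computes $\varepsilon$-critical points of the AL function

$$
\mathcal L_\mu(x,\hat y):=f(x)+\frac1{2\mu}\operatorname{dist}^2_{\mathcal C}(c(x)+\mu\hat y)-\frac\mu2\|\hat y\|^2 .
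$$

Three examples explain why a stronger theorem needs changes to both the concept and the method.

**Example 2.1.** If $p=0$, every feasible point $x$ is AKKT-critical. Take $x^k=x$, $s^k=c(x)$, $y^k=0$ and $\Delta_k\to0$.

**Example 2.2.** Minimize $-z$ over $z\in\{0,1\}$ subject to $2z-1\le0$. At the minimizer $z=0$ we must have $s^k\to-1$, so eventually $y^k=0$ and $\Psi=1$. Hence AKKT-criticality is not necessary for optimality, and [6, Theorem 2.8] fails as stated. Moreover, for bounded $\hat y$ and small $\mu$, the derivative of $\mathcal L_\mu$ equals $-1$ at $z=0$ and exceeds $1$ at $z=1$. The AL subproblem then has no $\varepsilon$-critical point with $\varepsilon<1$.

**Example 2.3.** Minimize $u+u^2/2-z$ over $z\in\{0,1\}$, $z-1\le u\le1$, subject to $-u-z\le0$. With $\hat y^0=0$ and the usual multiplier update, the AL minimizers on the slice $z=0$ satisfy

$$
u^j=-\frac{\mu_j}{1+\mu_j}(1-\hat y^j)<0,\qquad \hat y^{j+1}=1+u^j .
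$$

Each $(u^j,0)$ is exactly critical for its subproblem, with any radius below $|u^j|$. The iterates converge to $(0,0)$ with bounded multipliers. Yet $(0,1)$ has the same real component, satisfies the constraint strictly, and is better by one. A related loss of stationarity is exhibited in [2].

### 2.2 Margins and Lagrangian Analysis

We linearize in the real variables only, and look for a slice whose linearized constraints can absorb all perturbations of a given size $t\ge0$. The *margin problem* is

$$
\begin{aligned}
\text{minimize}\quad&\max_{e\in E}f_z^u(w^e)\qquad\text{over } z\in Z_R,\ w^e\in\mathcal X_z(u,\Delta)\ \ (e\in E)\\
\text{subject to}\quad& c_z^u(w^e)+te\in\mathcal C\quad(e\in E).
\end{aligned}\tag{M}
$$

Its value $\Theta(u,\Delta,t,R)$ is $\infty$ if (M) is infeasible, and is attained otherwise. A solution determines a *cell* $(S,z)$, where $S:=\operatorname{conv}\{w^e\mid e\in E\}\subseteq\mathcal X_z(u,\Delta)$. Since $f_z^u$ is affine,

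$$
f_z(w)\le\Theta+\tfrac12\omega_f\qquad\text{for all }w\in S. \tag{3}
$$

Suppose that $\mathcal C$ and $\|\cdot\|_{\rm PL}$ are polyhedral and that $f$ and $c$ are affine in $z$. Then (M) is a single mixed-integer linear program (MILP), because products of bounded integer and bounded real variables have exact linear descriptions. The $\nu$ copies of the real variables share one integer vector. In general, (M) is a finite disjunction of convex programs. The analysis does not depend on how it is solved.

**Lemma 2.4.** *Let $S=\operatorname{conv}\{w^e\mid e\in E\}$, and let $g,h\colon S\to\mathbb R^m$ be continuous, at least one of them affine. Suppose that $h(w^e)+te\in\mathcal C$ for all $e\in E$ and $|g-h|\le t$ on $S$. Then $g(w)\in\mathcal C$ for some $w\in S$.*

*Proof.* First let $g$ be affine. If the compact convex set $g(S)$ misses $\mathcal C$, there is $y$ with $\delta^*_{\mathcal C}(y)<\min_{w\in S}\langle y,g(w)\rangle$. Then $y\in\mathcal Y$, and (1) gives $e\in E$ with $\langle y,e\rangle=|y|_*$. Hence

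$$
\langle y,g(w^e)\rangle\le\langle y,h(w^e)\rangle+t|y|_*=\langle y,h(w^e)+te\rangle\le\delta^*_{\mathcal C}(y),
$$

a contradiction.

Now let $h$ be affine, and set $\Gamma(w):=\{w'\in S\mid h(w')+g(w)-h(w)\in\mathcal C\}$. These sets are convex, and they are nonempty by the first case. The graph of $\Gamma$ is closed. Kakutani's theorem gives $w\in\Gamma(w)$, that is, $g(w)\in\mathcal C$. ∎

**Definition 2.5.** Let $K\ge1$ and $\Delta>0$. A point $x=(u,\bar z)\in\mathcal X$ is *$K$-margin-critical at radius $\Delta$* if

$$
\Theta(u,\Delta,t,R)\ge\bar f(x)-\tfrac12\omega_f(u,\Delta,R)
\quad\text{for all } R\in\mathbb N \text{ and } t>(K-\tfrac12)\,\omega_c(u,\Delta,R).
$$

Smaller $K$ gives a stronger condition. If $x$ is infeasible, the condition says that all these margin problems are infeasible.

**Theorem 2.6.** *A local minimizer with radius $\delta$ is $1$-margin-critical at every radius $\Delta\le\delta$.*

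*Proof.* Let $x=(u,\bar z)$ be the minimizer, let $t>\omega_c/2$, and suppose that (M) is feasible, with cell $(S,z)$. Lemma 2.4 with $h=c_z^u$ and $g=c_z$ gives a feasible $(w,z)$ with $w\in S$. By (3), $f(x)\le f_z(w)\le\Theta+\omega_f/2$. ∎

To express margin-criticality through the original functions, define

$$
V_z(u,\Delta,\rho):=\sup_{|b|\le\rho}\ \inf\{f_z(w)\mid w\in\mathcal X_z(u,\Delta),\ c_z(w)+b\in\mathcal C\}.
$$

A feasible $x=(u,\bar z)$ is a local minimizer with radius $\Delta$ exactly when $V_z(u,\Delta,0)\ge f(x)$ for all $z$. Margin-criticality gives this inequality up to the linearization errors.

**Proposition 2.7.** *Let $x=(u,\bar z)$ be $K$-margin-critical at radius $\Delta$. Let $z\in Z_R$ and $\rho>K\omega_c$. Then:*

(i) *$V_z(u,\Delta,\rho)\ge\bar f(x)-\omega_f$.*

(ii) *If $x$ is feasible, there is $y\in\mathcal Y$ such that*

$$
f_z(w)+\langle y,c_z(w)\rangle-\delta^*_{\mathcal C}(y)\ge f(x)-\omega_f-\rho|y|_*\qquad\text{for all }w\in\mathcal X_z(u,\Delta).
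$$

*Proof.* (i) We show that, for any $u$, $\Delta$, $\rho$ and $z\in Z_R$,

$$
\Theta(u,\Delta,t,R)\le V_z(u,\Delta,\rho)+\tfrac12\omega_f\qquad\text{whenever } 0\le t\le\rho-\tfrac12\omega_c. \tag{4}
$$

Assume $V_z<\infty$. Choose $w^e\in\mathcal X_z(u,\Delta)$ with $c_z(w^e)+\rho e\in\mathcal C$ and $f_z(w^e)\le V_z$. For each $e'\in E$, apply Lemma 2.4 with margin $\rho$, $h=c_z$ and $g=c_z^u+te'$. The resulting points are feasible for (M). They lie in $\operatorname{conv}\{w^e\}$, where $f_z^u\le V_z+\omega_f/2$. This proves (4), and $t=\rho-\omega_c/2$ gives (i).

(ii) Assume $D:=\mathcal X_z(u,\Delta)\ne\emptyset$. Set $a:=f(x)-\omega_f/2$ and $t':=\rho-\omega_c/2$, and fix $t$ with $(K-\frac12)\omega_c<t<t'$. Since $\Theta(u,\Delta,t,R)\ge a$, there is $e\in E$ such that $f_z^u(w)\ge a$ for all $w\in D$ with $c_z^u(w)+te\in\mathcal C$.

Consider the upper semicontinuous function

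$$
d(y):=\min_{w\in D}\{f_z^u(w)+\langle y,c_z^u(w)\rangle\}-\delta^*_{\mathcal C}(y).
$$

As $D$ is compact and convex, Sion's minimax theorem gives $\sup_y\{d(y)+t\langle y,e\rangle\}\ge a$. Thus there are $y^k\in\mathcal Y$ with $d(y^k)+t|y^k|_*\ge a-1/k$. If $\{y^k\}$ is bounded, any accumulation point $y$ satisfies $d(y)+t'|y|_*\ge a$. Otherwise some $y=y^k$ does, because $t'>t$. Replacing the linearizations by $f_z$ and $c_z$ costs at most $\omega_f/2+|y|_*\omega_c/2$. ∎

The multiplier depends on the slice, which avoids the obstruction in Example 2.2. Small radii yield exact conditions on each regular slice, however degenerate the other slices may be.

**Proposition 2.8.** *Let $x=(u,\bar z)$ be $K$-margin-critical at all small radii. Let $(u,z)$ be feasible and satisfy Robinson's condition $0\in\operatorname{int}(c_z^u(\mathcal X_z)-\mathcal C)$. Then $x$ is feasible and $f(u,z)\ge f(x)$. If equality holds, there is $y\in\mathcal N_{\mathcal C}(c_z(u))$ with*

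$$
-\nabla f_z(u)-\mathrm Jc_z(u)^\top y\in\mathcal N_{\mathcal X_z}(u).
$$

*Proof.* If $f_z(u)>\bar f(x)$, there is nothing to prove, so assume $f_z(u)\le\bar f(x)$. We claim that no $w\in\mathcal X_z$ satisfies both $c_z^u(w)\in\mathcal C$ and $f_z^u(w)<\bar f(x)$.

Suppose that $w$ does, and choose a real $a\le\bar f(x)$ with $f_z(u)\le a$ and $f_z^u(w)<a$. Robinson's condition gives $\sigma>0$ and $w^e\in\mathcal X_z$ with $c_z^u(w^e)+\sigma e\in\mathcal C$. Replace $w^e$ by $w+\beta(w^e-w)$ and $\sigma$ by $\beta\sigma$, with $\beta>0$ small. We may then also assume $f_z^u(w^e)\le a-\gamma$ for all $e$ and some $\gamma>0$.

Let $r>0$ bound all $\|w^e-u\|_{\rm PL}$, and let $R\ge\|z\|_\infty$. For $\Delta\le r$, the points $u+(\Delta/r)(w^e-u)$ show that

$$
\Theta(u,\Delta,\sigma\Delta/r,R)\le a-\gamma\Delta/r .
$$

Since $\omega_f$ and $\omega_c$ are $o(\Delta)$, this contradicts Definition 2.5 for small $\Delta$, proving the claim.

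Taking $w=u$ in the claim gives $f_z(u)=\bar f(x)$, so $x$ is feasible. The claim now says that $u$ minimizes $f_z^u$ over $\{w\in\mathcal X_z\mid c_z^u(w)\in\mathcal C\}$. A minimizer at which Robinson's condition holds admits a Lagrange multiplier [3, Section 3.1], and this is the required $y$. ∎

In particular, suppose that there are finitely many nonempty slices, each a convex program, and that Robinson's condition holds at every feasible $(u,z)$. Then a feasible $x$ as in Proposition 2.8 is a local minimizer. Indeed, the KKT conditions are sufficient on the tied slices, and the other slices are excluded near $u$ by closedness and continuity.

## 3 Augmented Lagrangian Framework

### 3.1 Algorithm

We keep the well-posedness hypothesis of [6, Assumption 3.1]. The safeguarding set $\mathcal Y_s\subset\mathbb R^m$ is nonempty and bounded.

**Assumption 3.1.** There is $\bar\mu>0$ such that $\mathcal L_\mu(\cdot,\hat y)$ is bounded below on $\mathcal X$ whenever $0<\mu\le\bar\mu$ and $\hat y\in\mathcal Y_s$.

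In the method below, each AL subproblem may be solved on a single slice. Integer moves come from margin problems, whose cells are stored and supply starting points. We write $\mathcal F_z:=\frac12\operatorname{dist}_{\mathcal C}^2\circ\,c_z$.

**Algorithm 3.1** (AL method with margin search). Select $x^{-1}\in\mathcal X$, $\mu_0\in(0,\bar\mu]$, $\kappa,\theta\in(0,1)$ and positive $\varepsilon_j\to0$. Select finite sets $G_0\subseteq G_1\subseteq\cdots$ with union $\mathbb Q_{++}\times\mathbb Q_{++}\times\mathbb N$. For $j=0,1,\dots$:

1. Select $\hat y^j\in\mathcal Y_s$.
2. *(Restoration.)* For each stored cell $(S,z)$, find $w\in S$ with
$$\max_{w'\in S}\langle\nabla\mathcal F_z(w),w-w'\rangle\le\mu_j\varepsilon_j.$$
Among these points $(w,z)$ and $x^{j-1}$, let $\tilde x^j$ have the least value of $\mathcal L_{\mu_j}(\cdot,\hat y^j)$.
3. *(Subproblem.)* Find $x^j=(u^j,z^j)\in\mathcal X$ with $\mathcal L_{\mu_j}(x^j,\hat y^j)\le\mathcal L_{\mu_j}(\tilde x^j,\hat y^j)$ and
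$$\operatorname{dist}\big(-\nabla_u\mathcal L_{\mu_j}(x^j,\hat y^j),\,\mathcal N_{\mathcal X_{z^j}}(u^j)\big)\le\varepsilon_j.$$
4. Set $s^j:=\operatorname{proj}_{\mathcal C}(c(x^j)+\mu_j\hat y^j)$, $v^j:=c(x^j)-s^j$ and $y^j:=\hat y^j+v^j/\mu_j$.
5. If $j=0$ or $\|v^j\|\le\max\{\varepsilon_j,\theta\|v^{j-1}\|\}$, set $\mu_{j+1}:=\mu_j$. Otherwise select $\mu_{j+1}\in(0,\kappa\mu_j]$.
6. *(Search.)* For each $(\Delta,t,R)\in G_j$, solve (M) at $u^j$. If it is feasible, store the cell of one solution.

We speak of *global restoration* if Step 2 instead ensures $\mathcal F_z(w)\le\min_S\mathcal F_z+\mu_j\varepsilon_j$. This is a problem in at most $\nu-1$ dimensions. For $\nu=1$, in particular for inequality constraints, cells are single points and restoration is automatically global.

The sets $G_j$ may grow arbitrarily slowly. They let the method cover all radii without knowing any modulus of continuity. For one radius and known Lipschitz constants, a single triple suffices (Section 4.1).

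### 3.2 Convergence Analysis

Restoration is a nonconvex problem, but a sufficient margin removes all its infeasible stationary points.

**Lemma 3.2.** *Let $(S,z)$ be a cell of (M) with $t\ge\frac32\omega_c$. For every $w\in S$ there is $w'\in S$ with $c_z^w(w')\in\mathcal C$, and any such $w'$ satisfies*

$$
\operatorname{dist}^2_{\mathcal C}(c_z(w))\le\langle\nabla\mathcal F_z(w),w-w'\rangle .
$$

*Proof.* Lemma 2.4 with $h=c_z^u$ and $g=c_z^w$ provides $w'$. Let $s:=\operatorname{proj}_{\mathcal C}(c_z(w))$ and $r:=c_z(w)-s$. Then $r\in\mathcal N_{\mathcal C}(s)$ and $\nabla\mathcal F_z(w)=\mathrm Jc_z(w)^\top r$. Therefore

$$
0\ge\langle r,c_z^w(w')-s\rangle=\|r\|^2+\langle\nabla\mathcal F_z(w),w'-w\rangle.\qquad∎
$$

**Lemma 3.3.** *Suppose that the iterates satisfy $x^j\to_J x^\star$. Then*

$$
\liminf_{j\in J}\mathcal L_{\mu_j}(x^j,\hat y^j)\ge\bar f(x^\star).
$$

*If $x^\star$ is feasible, then $v^j\to_J0$. Otherwise $\mu_j\to0$.*

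*Proof.* Either $\mu_j$ is eventually constant or $\mu_j\to0$. In the first case Step 5 forces $v^j\to0$, so $x^\star$ is feasible. The bound follows from the identity

$$
\mathcal L_{\mu_j}(x^j,\hat y^j)=f(x^j)+\langle\hat y^j,v^j\rangle+\|v^j\|^2/(2\mu_j).
$$

In the second case $\mu_j\hat y^j\to0$ and $\mu_j\|\hat y^j\|^2\to0$. The distance term in $\mathcal L_{\mu_j}$ is nonnegative, and it tends to $\infty$ along $J$ if $c(x^\star)\notin\mathcal C$. This gives the bound. If $c(x^\star)\in\mathcal C$, then $s^j\to_Jc(x^\star)$ and so $v^j\to_J0$. ∎

The following is our main result.

**Theorem 3.4.** *Under Assumptions 1.1 and 3.1, Algorithm 3.1 is well defined. Let $x^j\to_Jx^\star=(u^\star,z^\star)$. Then:*

(i) *$x^\star$ is $2$-margin-critical at **every** radius $\Delta>0$. With global restoration, in particular if $\nu=1$, it is $1$-margin-critical at every radius.*

(ii) *If $x^\star$ is feasible, then $y^j\in\mathcal N_{\mathcal C}(s^j)$, $c(x^j)-s^j\to_J0$ and*

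$$
\operatorname{dist}\big(-\nabla f_{z^\star}(u^j)-\mathrm Jc_{z^\star}(u^j)^\top y^j,\ \mathcal N_{\mathcal X_{z^\star}}(u^j)\big)\to_J0 .
$$

(iii) *In all cases, $-\nabla\mathcal F_{z^\star}(u^\star)\in\mathcal N_{\mathcal X_{z^\star}}(u^\star)$.*

*Proof.* A minimizer of $\mathcal F_z$ on $S$ passes either test in Step 2. Ekeland's variational principle on the slice of $\tilde x^j$ provides a point as in Step 3. Thus the method is well defined. Also $x^\star\in\mathcal X$, and $z^j=z^\star$ for large $j\in J$.

(i) Let $K=1$ under global restoration and $K=2$ otherwise. Suppose that the assertion fails at radius $\Delta$. Then there are $R$, a margin $t>(K-\frac12)\omega_c(u^\star,\Delta,R)$ and $a\in\mathbb R$ such that $\Theta^\star:=\Theta(u^\star,\Delta,t,R)$ satisfies

$$
\Theta^\star+\tfrac12\omega_f(u^\star,\Delta,R)<a<\bar f(x^\star).
$$

Let $(S^\star,z)$ be a corresponding cell. By continuity of the errors, there are rational numbers $\Delta'>\Delta$ and $t'<t$ with

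$$
t'>(K-\tfrac12)\,\omega_c(u^\star,\Delta',R),\qquad \Theta^\star+\tfrac12\omega_f(u^\star,\Delta',R)<a .
$$

We first show that a good cell is stored at some finite iteration. For large $j\in J$ we have $S^\star\subseteq\mathbb B(u^j,\Delta')$ and $|c_z^{u^j}-c_z^{u^\star}|\le t-t'$ on $S^\star$. Apply Lemma 2.4 on $S^\star$ with $h=c_z^{u^\star}$ and $g=c_z^{u^j}+t'e$, for each $e\in E$. It gives points of $S^\star$ that are feasible for the margin problem at $u^j$ with parameters $(\Delta',t',R)$. Hence

$$
\Theta(u^j,\Delta',t',R)\le\max_{S^\star}f_z^{u^j}\ \to_J\ \Theta^\star .
$$

We can therefore fix $j\in J$ such that $(\Delta',t',R)\in G_j$ and

$$
t'\ge(K-\tfrac12)\,\omega_c(u^j,\Delta',R),\qquad \Theta(u^j,\Delta',t',R)+\tfrac12\omega_f(u^j,\Delta',R)\le a .
$$

Let $(S,z')$ be the cell stored for this triple. The vector $z'$ may differ from $z$, but (3) gives $f_{z'}\le a$ on $S$.

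Next we show that this cell controls all later iterations. For $i>j$, let $w^i\in S$ be the point found in Step 2, and put $d_i:=\operatorname{dist}_{\mathcal C}(c_{z'}(w^i))$. Then $d_i^2\le2\mu_i\varepsilon_i$. For $K=2$ this follows from Lemma 3.2. For $K=1$ it holds because $\min_S\mathcal F_{z'}=0$, by Lemma 2.4 with $h=c_{z'}^{u^j}$ and $g=c_{z'}$.

Since $\operatorname{dist}_{\mathcal C}(c_{z'}(w^i)+\mu_i\hat y^i)\le d_i+\mu_i\|\hat y^i\|$, Step 3 yields

$$
\mathcal L_{\mu_i}(x^i,\hat y^i)\le f_{z'}(w^i)+\|\hat y^i\|d_i+\frac{d_i^2}{2\mu_i}\le a+\|\hat y^i\|\sqrt{2\mu_0\varepsilon_i}+\varepsilon_i .
$$

The right-hand side tends to $a<\bar f(x^\star)$, contradicting Lemma 3.3.

(ii) Step 4 gives $y^j\in\mathcal N_{\mathcal C}(s^j)$ and $\nabla_u\mathcal L_{\mu_j}(x^j,\hat y^j)=\nabla f_{z^j}(u^j)+\mathrm Jc_{z^j}(u^j)^\top y^j$. The claim follows from Step 3 and Lemma 3.3.

(iii) If $x^\star$ is feasible, the gradient vanishes. Otherwise $\mu_j\to0$, so $\mu_j\nabla_u\mathcal L_{\mu_j}(x^j,\hat y^j)\to_J\nabla\mathcal F_{z^\star}(u^\star)$. Multiply the stationarity test in Step 3 by $\mu_j$ and use that $\mathcal N_{\mathcal X_{z^\star}}$ has closed graph. ∎

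**Remark 3.5.** Parts (ii) and (iii) are the classical conditions on the slice of $x^\star$, with no radius that could vanish. Across slices, part (i) replaces the single-multiplier condition of [6], which cannot be guaranteed in view of Example 2.2. Whenever Step 3 also returns $\varepsilon_j$-critical points in the sense of [6], the iterates form a run of the method there, and [6, Theorem 3.3] applies in addition.

By part (i), Proposition 2.7 holds at every radius, and Proposition 2.8 excludes the limit in Example 2.3. Bounded complementarity and cardinality constraints can be modeled with their branches as slices. For them, a feasible limit is B-stationary as soon as the Mangasarian–Fromovitz condition holds on each branch at that point alone. This weakens the qualification conditions of [2, 15], although the swaps in [2] are cheaper than MILPs.

## 4 Complexity and Sharpness

An asymptotic theorem does not by itself show that a certificate is affordable, so we now count evaluations. An *evaluation* at $u$ returns $f_z(u)$, $c_z(u)$ and their derivatives in $u$, as functions of $z$. For data affine in $z$, this amounts to evaluating the coefficient functions and their derivatives.

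Fix $R\in\mathbb N$ and $\Delta,\eta,\tau>0$. Suppose that Lipschitz constants $L_f\ge0$ and $L_c>0$ as in (2) are known, and put $\lambda:=L_c\Delta^2$. Call $x\in\mathcal X$ *$\tau$-feasible* if

$$
\operatorname{viol}(x):=\min_{s\in\mathcal C}|c(x)-s|\le\tau .
$$

We are given a $\tau$-feasible point $x^0$ such that $f(x^0)-f(x)\le F$ for all $\tau$-feasible $x$.

**Task $\mathrm T(K)$.** Find a $\tau$-feasible $x=(u,\bar z)$ such that

$$
V_z(u,\Delta,K\lambda)\ge f(x)-L_f\Delta^2-\eta\qquad\text{for all }z\in Z_R .
$$

This is the finite counterpart of Proposition 2.7(i). A solution for $K$ is also a solution for every larger $K$.

### 4.1 Dimension-Free Upper Bounds

Here the search and restoration steps suffice.

**Theorem 4.1.** *For $K\in\{1,2\}$, Task $\mathrm T(K)$ can be solved with at most $1+F/\eta$ margin problems. Each needs one evaluation, followed by at most the following number of evaluations for restoration:*

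(i) *none, if $K=1$ and $\nu=1$;*

(ii) *$(2+2\nu\lambda/\tau)^\nu$, if $K=1$;*

(iii) *$\lceil8\lambda/\tau\rceil$, if $K=2$.*

*These bounds do not depend on $n$, $p$ or the number of slices. Bounds (i) and (iii) do not depend on $m$ either.*

*Proof.* Start at $x^0$. At the current point $x=(u,\bar z)$, solve (M) with $t=(K-\frac12)\lambda$. If $\Theta\ge f(x)-\frac12L_f\Delta^2-\eta$, then $x$ solves the task by (2) and (4).

Otherwise (3) shows that $f_z<f(x)-\eta$ on the whole cell $(S,z)$, and we move to a $\tau$-feasible point of this cell. There are at most $F/\eta$ such moves. It remains to find that point.

(i) By Lemma 2.4, the only point of $S$ is feasible.

(ii) Let $N:=\lceil2\nu\lambda/\tau\rceil$. Evaluate $r:=c_z-c_z^u$ at all convex combinations of the $w^e$ whose weights are multiples of $1/N$. There are at most $(N+1)^\nu$ such nodes, and each point of $S$ is within PL-distance $\nu\Delta/N$ of one. Since $r$ is $L_c\Delta$-Lipschitz on $S$, it varies by at most $\tau/2$ over that distance.

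For each node $g$, seek $w\in S\cap\mathbb B(g,\nu\Delta/N)$ such that $c_z^u(w)+r(g)$ is within $|\cdot|$-distance $\tau/2$ of $\mathcal C$. These convex problems need no further evaluations. The feasible point provided by Lemma 2.4 solves one of them, and any solution is $\tau$-feasible.

(iii) We use conditional gradient steps. Starting from any $w_0\in S$, choose $w_k'\in S$ with $c_z^{w_k}(w_k')\in\mathcal C$, as Lemma 3.2 permits. Set $w_{k+1}:=w_k+\alpha_k(w_k'-w_k)$ with $\alpha_k:=2/(k+2)$. By convexity of the distance and $\|w_k'-w_k\|_{\rm PL}\le2\Delta$, the violations $\beta_k:=\operatorname{viol}(w_k,z)$ satisfy

$$
\beta_{k+1}\le(1-\alpha_k)\beta_k+2\alpha_k^2\lambda .
$$

Thus $\beta_1\le2\lambda$. Since $(k+1)/(k+2)^2\le1/(k+3)$, induction gives $\beta_k\le8\lambda/(k+2)$ for all $k\ge1$. ∎

The order $F/\eta$ cannot be improved in general. Consider unconstrained continuous problems with Euclidean balls and $\eta=L_f\Delta^2$. Testing a steepest descent step of length $\Delta$ shows that any solution of the task has $\|\nabla f\|\le\epsilon:=\frac52L_f\Delta$. In sufficiently high dimension, finding such a point requires $\Omega(FL_f/\epsilon^2)=\Omega(F/\eta)$ evaluations in the worst case [4].

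### 4.2 An Exponential Lower Bound

Below $K=1$, no method is affordable, even if all computation other than evaluations is free.

**Theorem 4.2.** *Let $\mathcal C\neq\mathbb R^m$, $0\le K<1$, $\tau\le(1-K)\lambda/4$ and $\eta<F$. Let $R=1$, and let $\|\cdot\|_{\rm PL}$ be the $\ell_\infty$ norm. For every $N\ge1$ there is a family of instances with $N+m$ real and $N+1$ binary variables, with the following properties.*

*The instances share $\mathcal X$, a feasible $x^0$ and a linear objective (so $L_f=0$), and $z$ enters $c$ through an additive linear term. Any randomized algorithm using at most $T$ evaluations solves $\mathrm T(K)$, on some member of the family, with probability at most*

$$
(T+1)\exp\big(-(1-K)^2N/32\big).
$$

*Proof.* Set $\gamma:=(1-K)/4$. For $a\in\{\pm1\}^N$ and $\xi\in\mathbb R^N$, define

$$
\phi_a(\xi):=\frac{\langle a,\xi\rangle}{\sqrt N}-\gamma\|\xi\|,\qquad
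q_a(\xi):=(\tfrac12-\gamma)\|\xi\|^2-(1-\gamma)\max\{\phi_a(\xi),0\}^2 .
$$

*Smoothness.* The function $\max\{\phi_a,0\}^2$ is $C^1$, and its gradient vanishes outside the open convex cone $\{\phi_a>0\}$. Inside the cone, $\|\nabla\phi_a\|^2\le1-\gamma^2$ and $\phi_a\le\|\xi\|$. Its Hessian there,

$$
2\nabla\phi_a\nabla\phi_a^\top-2\gamma\frac{\phi_a}{\|\xi\|}\Big(I-\frac{\xi\xi^\top}{\|\xi\|^2}\Big),
$$

therefore has eigenvalues in $[-2\gamma,2]$. Hence those of $\nabla^2q_a$ lie in $[-1,1]$ inside the cone, while $\nabla q_a(\xi)=(1-2\gamma)\xi$ outside. A segment meets the cone in an interval, so $\nabla q_a$ is $1$-Lipschitz in the Euclidean norm. Consequently $L_cq_a/N$ has an $L_c$-Lipschitz derivative with respect to $\ell_\infty$.

*The instances.* Choose a boundary point $\bar s$ of $\mathcal C$ and $y_0\in\mathcal N_{\mathcal C}(\bar s)$ with $|y_0|_*=1$. Choose $e_0$ with $|e_0|=\langle y_0,e_0\rangle=1$. Take $M>0$ such that $|b|\le2\lambda$ implies $\|b\|_\infty\le M\Delta/2$.

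The variables are $u=(\xi,\zeta)\in\mathbb R^N\times\mathbb R^m$ and binary $z_0,\dots,z_N$. The set $\mathcal X$ is given by

$$
z_i\le z_0,\quad \xi_i=\Delta(2z_i-z_0)\quad(1\le i\le N),\qquad\|\zeta\|_\infty\le\Delta/2,\quad\langle y_0,\zeta\rangle\le0 .
$$

Thus $\xi=0$ if $z_0=0$, and $\xi\in\{\pm\Delta\}^N$ if $z_0=1$. Put $f:=-Fz_0$ and

$$
c:=\bar s+h\,e_0-M\zeta,\qquad h:=\frac{L_c}{N}q_a(\xi)+\big[(1-\gamma)^3-K-\tfrac12+\gamma\big]\lambda z_0 .
$$

The origin is feasible and serves as $x^0$.

*Every solution has $\phi_a(\xi)>0$.* Consider the slice $z$ on which $\xi=\Delta a$. There $h=-K\lambda$. For $|b|\le K\lambda$, the choice $\zeta=(b-K\lambda e_0)/M$ is admissible and gives $c+b=\bar s\in\mathcal C$. This slice lies within PL-distance $\Delta$ of every point of $\mathcal X$ with $z_0=0$. At such a point, $V_z(u,\Delta,K\lambda)=-F<-\eta$, so the point does not solve the task.

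Now let $z_0=1$ and $\phi_a(\xi)\le0$. Then

$$
\operatorname{viol}(x)\ge\langle y_0,c(x)-\bar s\rangle\ge h=\big[(1-\gamma)^3-K\big]\lambda>(1-3\gamma-K)\lambda=\gamma\lambda\ge\tau,
$$

so this point does not solve the task either.

*The cone is hard to find.* Fix the random choices of the algorithm, and run it with the last term of $q_a$ deleted. Its queries and its output determine at most $T+1$ vectors $\xi$, independent of $a$. Draw $a$ uniformly. For each nonzero $\xi$, Hoeffding's inequality gives

$$
\Pr[\phi_a(\xi)\ge0]\le e^{-\gamma^2N/2}.
$$

If none of these events occurs, the deleted term and its gradient vanish at all queries, including $\xi=0$. The run on instance $a$ is then identical, and its output is not a solution. A union bound, followed by averaging over the random choices and over $a$, completes the proof. ∎

**Remark 4.3.** The same functions explain the role of Robinson's condition in Proposition 2.8. Take $\gamma=1/8$ and minimize $-r$ subject to $q_a(\xi)/N\le0$, over $z\in\{0,1\}^N$ and

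$$
|\xi_i|\le r\le1,\qquad r-2(1-z_i)\le\xi_i\le2z_i-r\qquad(1\le i\le N).
$$

These inequalities force $\xi_i=r(2z_i-1)$. On the slice where $\xi=ra$ the nonlinear constraint is redundant, so an error bound holds trivially, and the objective decreases at unit rate from the origin.

Outside the cone, however, the constraint function equals $3r^2/8$. By the last step of the proof, an algorithm returns a $\tau$-feasible point with $r>\sqrt{8\tau/3}$ with probability at most $(T+1)e^{-N/128}$. An error bound on the improving slice alone therefore does not make the improvement affordable.

## 5 Concluding Remarks

Adding a margin search to a safeguarded AL method turns a certificate with unspecified radii into one valid on every PL-ball, with no bound on the integer variables. The finite version of this certificate has dimension-free evaluation complexity exactly when the constraint perturbation is at least $L_c\Delta^2$. Sharpness refers to this constant; we make no such claim for the coefficient of the objective tolerance $L_f\Delta^2$.

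The bounds count evaluations and margin problems, and the latter remain NP-hard in general. The method has not been tested numerically, and an implementation would need rules for discarding cells. For equality constraints, it remains open whether some $K\in[1,2)$ can be reached with a number of evaluations that is also polynomial in $m$.

## References

[1] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*. SIAM, 2014.

[2] E. G. Birgin and J. M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404, 2026.

[3] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

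[5] A. Cristofari, G. Di Pillo, G. Liuzzi and S. Lucidi. An augmented Lagrangian-based method using primitive directions for mixed-integer nonlinear problems. *J. Optim. Theory Appl.* 209:38, 2026.

[6] A. De Marchi. Affordable mixed-integer Lagrangian methods: optimality conditions and convergence analysis. arXiv:2406.12436.

[7] A. De Marchi. Mixed-integer linearity in nonlinear optimization: a trust region approach. arXiv:2310.17285.

[8] A. M. Geoffrion. Generalized Benders decomposition. *J. Optim. Theory Appl.* 10, 1972.

[9] G. N. Grapiglia and Y. Yuan. On the complexity of an augmented Lagrangian method for nonconvex optimization. *IMA J. Numer. Anal.* 41, 2021.

[10] K. P. Halemane and I. E. Grossmann. Optimal process design under uncertainty. *AIChE J.* 29, 1983.

[11] X. Jia, C. Kanzow, P. Mehlitz and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. arXiv:2105.08317.

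[12] D. Lee, K. Turitsyn and J.-J. Slotine. Sequential convex restriction and its applications in robust optimization. arXiv:1909.01778.

[13] B. R. Marks and G. P. Wright. A general inner approximation algorithm for nonconvex mathematical programs. *Oper. Res.* 26, 1978.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. Preprint, 2025.
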